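# A Short Proof of Quadratic Convergence for Scaling of Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

A nonnegative square matrix is strictly scalable if positive row and column factors turn it into a doubly stochastic matrix. Fürer has shown that a Newton iteration on the logarithms of the factors converges quadratically for such matrices, once the row and column sums are close enough to 1. We give a short, self-contained proof. It rests on one inequality, obtained by summing the corrections to the entries against the signs of the logarithmic factors. No inverse of the Jacobian is needed, so zero entries and singular Jacobians require no special treatment. The constants improve as well. Let a symmetric, strictly scalable $n\times n$ matrix have row sums within $\delta\le\lambda/(2n)$ of 1, where $\lambda$ is the least positive entry of the scaled matrix. Then one full Newton step leaves an error of at most $4n^2\delta^2/\lambda$.

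## 1 Introduction

A nonnegative $n\times n$ matrix $A$ is *strictly scalable* if there are reals $x_1,\dots,x_n,y_1,\dots,y_n$ such that the matrix $\hat A$ with entries

$$\hat a_{ij}=a_{ij}\,e^{x_i+y_j}$$

is doubly stochastic. We call $\hat A$ the *scaled matrix* and write $\lambda$ for its least positive entry. Note that $\lambda\le1$, and that $A$ and $\hat A$ have the same zero entries.

The classical way to approach $\hat A$ is Sinkhorn's alternating normalization of rows and columns [10]. Linial, Samorodnitsky and Wigderson [9] gave a strongly polynomial algorithm for approximate scaling, and connected the problem to permanents and to parallel bipartite matching. With the latter in mind, Fürer [6] proposed a Newton method and proved that it converges quadratically near the solution. Other second order methods have been studied since [1, 2, 5, 8], and bipartite matching has been placed in NC by algebraic means [4].

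As in [6], we work with symmetric matrices and measure the error by

$$\delta(A)=\max_i\Bigl|\sum_j a_{ij}-1\Bigr|.$$

Symmetry is no real restriction, because any strictly scalable $A$ can be replaced by

$$A'=\begin{pmatrix}0&A\\A^T&0\end{pmatrix}.$$

This matrix is symmetric and strictly scalable, has the same $\lambda$, and has twice the dimension.

Let $B$ be the result of one full Newton step from a symmetric, strictly scalable $A$. The estimate behind Fürer's theorem is

$$\delta(A)\le\frac{\lambda\ln2}{2n}\quad\Longrightarrow\quad\delta(B)\le\frac{6n^2}{\lambda^2}\,\delta(A)^2 .$$

We prove

$$\delta(A)\le\frac{\lambda}{2n}\quad\Longrightarrow\quad\delta(B)\le\frac{4n^2}{\lambda}\,\delta(A)^2 ,$$

which has a weaker hypothesis and a stronger conclusion. Both convergence theorems of [6] follow, the one for row sums and the one for entries. The point of this paper is the brevity of the proof, which uses no result from the literature.

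## 2 Fürer's Algorithm and the Earlier Proofs

We consider Algorithm $\mathcal A$ of [6] in the form analyzed there, namely with $g(s)=s$, and we assume exact arithmetic. One round starts from a symmetric matrix $A$ and proceeds as follows.

1. Solve $L\mathbf s=\mathbf 1-A\mathbf 1$, where $L=A+\operatorname{diag}(A\mathbf 1)$ is the Jacobian. Equivalently, choose $\mathbf s$ so that the *linear approximation* $\tilde A$, with entries
$$\tilde a_{ij}=a_{ij}(1+s_i+s_j),$$
has all row sums 1. Being symmetric, $\tilde A$ then also has all column sums 1.
2. Form the matrix $B$ with entries $b_{ij}=a_{ij}\,e^{s_i+s_j}$. We call this the *full step*.
3. As long as $\delta(B)\ge\delta(A)$, halve $\mathbf s$ and recompute $B$. Then continue with $B$ in place of $A$.

The rounds end when the error is below a prescribed tolerance. We may therefore assume that a round starts with $\delta(A)>0$.

The algorithm selects the solution $\mathbf s$ of least norm, but our proof applies to every solution. The normalization of the input assumed in [6] is not needed either. Finally, the algorithm can stop early and report a zero permanent. This requires that the linear system has no solution, or that the bipartite graph of $\tilde A$ has a component with unequal numbers of rows and columns. We will see that neither happens for a strictly scalable matrix.

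Fürer's proof has two lemmas. The first bounds the entries of $\tilde A-A$ by $n\delta(A)$. It distinguishes two sign cases, selects a threshold, splits the rows and the columns at that threshold, and adds up inequalities over the resulting blocks. The second lemma gives the same bound for $\hat A-A$; its proof is described as similar and is omitted. A Taylor expansion completes the argument.

A second route, mentioned in [6, Remark 3.2], is to quote the general convergence theorem for Newton's method. One must then factor out the kernel of the Jacobian and control the inverse on what remains. This gives convergence in some neighborhood of $\hat A$, but further work is needed to say how small $\delta(A)$ has to be. Brauer, Clason, Lorenz and Wirth [2] make such an analysis explicit for positive matrices, using a double series expansion and a bound on inverses of diagonally dominant matrices. Their constant involves the reciprocal of the smallest entry, so it does not cover matrices with zeros.

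**Example.** The Jacobian of the matrix $A'$ above is always singular, as its kernel contains $(\mathbf 1,-\mathbf 1)$. Block diagonal matrices built from copies of $A'$ have arbitrarily large rank deficiency. The treatment of singular Jacobians is left out of [6].

We keep Fürer's outline of bounding the corrections first and the Taylor remainder afterwards. The simplification is to normalize the factor of one row to 1 and then to sum against signs. A single line then replaces the cases, the threshold and the blocks, and it covers $\tilde A$ and $\hat A$ together. It also bounds a whole row of corrections, which is just what the remainder calls for.

The principle underneath is known. A flow driven by a potential is acyclic (see, e.g., [7]), so it cannot carry more than is fed into the network. Fürer's blocks exploit the same fact. Testing against signs is a standard device in $L^1$ estimates for elliptic equations [3].

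## 3 The New Proof

Throughout, $A$ is a symmetric, strictly scalable $n\times n$ matrix, and $\delta=\delta(A)$. We use the convention $\operatorname{sgn}0=0$.

First we check that the algorithm does not stop early. Let $\mathbf s$ solve the linear least squares problem of minimizing

$$\sum_{i,j:\;a_{ij}>0}\frac{(\tilde a_{ij}-\hat a_{ij})^2}{a_{ij}} .$$

The derivative with respect to $s_k$ is $4\bigl(\sum_j\tilde a_{kj}-1\bigr)$, because $\tilde A$ is symmetric and $\hat A$ is doubly stochastic. It vanishes at the minimum, so the linear system is solvable. For any solution, each component of the graph of $\tilde A$ has as many rows as columns, since both numbers equal the sum of the entries of $\tilde A$ in that component.

Now we come to the inequality. Both $\hat A$ and $\tilde A$ have the form of the matrix $M$ below, with $h(t)=e^t$ and $h(t)=1+t$ respectively.

**LEMMA 3.1.** *Let $h:\mathbb R\to\mathbb R$ be nondecreasing with $h(0)=1$, and let $x_i,y_j$ be reals. If the matrix $M$ with entries $m_{ij}=a_{ij}\,h(x_i+y_j)$ has all row and column sums 1, then for all $k$ and $l$,*

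$$\sum_j|m_{kj}-a_{kj}|\le2n\delta\qquad\text{and}\qquad|m_{kl}-a_{kl}|\le n\delta .$$

*Proof.* The matrix $C=M-A$ has row and column sums in $[-\delta,\delta]$, and $c_{ij}=|c_{ij}|\operatorname{sgn}(x_i+y_j)$. By subtracting $x_k$ from every $x_i$ and adding it to every $y_j$, we may assume $x_k=0$. The numbers $\operatorname{sgn}x_i+\operatorname{sgn}y_j$ and $x_i+y_j$ never have opposite signs. Hence every term of the double sum below is nonnegative, and the terms with $i=k$ equal $|c_{kj}|$. This gives

$$\sum_j|c_{kj}|\;\le\;\sum_{i,j}c_{ij}(\operatorname{sgn}x_i+\operatorname{sgn}y_j)\;=\;\sum_{i\ne k}\operatorname{sgn}x_i\sum_jc_{ij}+\sum_j\operatorname{sgn}y_j\sum_ic_{ij}\;\le\;(2n-1)\delta .$$

For a single entry, $|c_{kl}|\le\delta+\sum_{j\ne l}|c_{kj}|\le2n\delta-|c_{kl}|$. □

**THEOREM 3.1.** *Let $A$ be symmetric and strictly scalable, and let $K=4n^2/\lambda$.*

*(a) If $\delta(A)\le\lambda/(2n)$, then the full step satisfies $\delta(B)\le K\delta(A)^2$.*

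*(b) If $\delta(A)<1/K$, then Algorithm $\mathcal A$ takes only full steps, and the row sums of its iterates $A=A_0,A_1,\dots$ converge quadratically:*

$$\delta(A_{p+1})\le K\delta(A_p)^2,\qquad K\delta(A_p)\le\bigl(K\delta(A)\bigr)^{2^p}.$$

*Proof.* (a) Put $t_{ij}=s_i+s_j$. By Lemma 3.1 for $\hat A$, every positive $a_{ij}$ is at least $\lambda-n\delta\ge\lambda/2$. By Lemma 3.1 for $\tilde A$, we have $\sum_ja_{ij}|t_{ij}|\le2n\delta$ and $a_{ij}|t_{ij}|\le n\delta$. Hence $|t_{ij}|\le2n\delta/\lambda\le1$ whenever $a_{ij}>0$. The rows of $\tilde A$ sum to 1, and $0\le e^t-1-t\le t^2$ for $|t|\le1$. Therefore

$$0\;\le\;\sum_jb_{ij}-1\;=\;\sum_ja_{ij}\bigl(e^{t_{ij}}-1-t_{ij}\bigr)\;\le\;\sum_ja_{ij}t_{ij}^2\;\le\;2n\delta\cdot\frac{2n\delta}{\lambda}\;=\;K\delta^2 .$$

(b) As $1/K\le\lambda/(2n)$, part (a) gives $\delta(B)\le K\delta^2<\delta$. Thus $\mathbf s$ is not halved. The matrix $B$ is again symmetric, with the same scaled matrix $\hat A$ and hence the same $K$. The claim follows by induction. □

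The corresponding statement for the entries is now immediate. Let $\|C\|=\max_i\sum_j|c_{ij}|$.

**THEOREM 3.2.** *Let $A$ be symmetric and strictly scalable, with $\delta(A)<1/K=\lambda/(4n^2)$. Then the iterates of Algorithm $\mathcal A$ converge quadratically to $\hat A$. For all $p$, $i$ and $j$,*

$$\|A_{p+1}-\hat A\|\le2nK\,\|A_p-\hat A\|^2,\qquad\bigl|(A_p)_{ij}-\hat a_{ij}\bigr|\le\frac{\lambda}{4n}\bigl(K\delta(A)\bigr)^{2^p}.$$

*Proof.* The rows of $\hat A$ sum to 1, so $\delta(A_p)\le\|A_p-\hat A\|$. Lemma 3.1, applied to $A_p$, gives $\|A_p-\hat A\|\le2n\delta(A_p)$ and $|(A_p)_{ij}-\hat a_{ij}|\le n\delta(A_p)$. Combine these bounds with Theorem 3.1(b). □

**REMARK 3.1.** *The estimate of [6] guarantees that the error decreases once $\delta(A)<\lambda^2/(6n^2)$. Theorem 3.1 extends this range to $\delta(A)<\lambda/(4n^2)$. The factor $\lambda$ is gained by using the bound on a whole row for one of the two factors in $t_{ij}^2$.*

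## 4 Conclusion

For strictly scalable matrices, the local quadratic convergence of Fürer's algorithm follows from one sum against signs, together with the bound $0\le e^t-1-t\le t^2$ for $|t|\le1$. The proof allows arbitrary zero patterns and rank deficiencies, and it says explicitly how small the row sum error must be for quadratic convergence to set in.

Like the theorem it reproves, the result is local. It does not cover matrices that are only approximately scalable, and it does not address Fürer's conjecture on the parallel running time for 0–1 matrices.
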